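\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\subopt}{SubOpt}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Gap-Dependent Bound for Offline Reinforcement Learning with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen-Tang, Yin, Gupta, Venkatesh and Arora gave a sub-optimality bound of $\tilde{\mathcal O}(d^3H^5\kappa_*^3/(\Delta_{\min}K))$ for constrained pessimistic value iteration on $K$ adaptively collected episodes of a linear MDP. We give a short, self-contained proof of the stronger bound $\tilde{\mathcal O}(d^3H^4\kappa_*/(\Delta_{\min}K))$ for the same algorithm, and extend it to the last iterate. Beyond the usual confidence bound, which we also prove, the argument consists of a two-case induction and one application of Markov's inequality. It needs no peeling, counting of bad episodes, thresholding or online-to-batch conversion. The same lemmas give zero sub-optimality without a spanning-features assumption. We also show that a coverage convention, adopted without loss of generality in the original work, is a hypothesis that cannot be dropped.
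\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), a learner must choose a policy from $K$ logged episodes and cannot collect more. For linear MDPs, pessimistic value iteration \citep{jin2021} does so with error of order $1/\sqrt K$ when the data are informative enough. \citet{nguyentang2023} showed that the order improves to $1/K$ if every sub-optimal action loses at least $\Delta_{\min}$. Their algorithm is Bootstrapped and Constrained Pessimistic Value Iteration (BCP-VI). Their main result, Theorem~2 of that paper, states that with probability at least $1-(1+3\log_2(H/\Delta_{\min}))\delta$ its mixture policy satisfies
\begin{equation}\label{eq:original}
\subopt(\hat\pi^{mix})\lesssim\frac{d^3H^5\kappa_*^3}{\Delta_{\min}K}\log^3(dKH/\delta)+\text{lower-order terms}.
\end{equation}
Here $d$ is the feature dimension, $H$ is the horizon, and $\kappa_*$ measures coverage.

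The original proof transfers the sub-optimality to the logged states by an online-to-batch inequality, itself obtained from Freedman's inequality and peeling. It then peels the gaps into dyadic scales. At each scale it counts the bad episodes by importance sampling, Azuma's inequality and a potential bound on a subsequence. This leads us to ask:
\begin{center}
\emph{Can the fast rate be read off directly from the squared bonuses?}
\end{center}
It can. The sub-optimality is at most $4H/\Delta_{\min}$ times the expected sum of squared bonuses along an optimal policy, and the determinant of the design matrix controls that sum.

\subsection*{Our Contributions}

\begin{enumerate}
\item We prove \eqref{eq:original}, with better factors, from three short lemmas (Theorem~\ref{thm:main} and Table~\ref{tab:results}). The only concentration tools that we import are Hoeffding's lemma and Markov's inequality.
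\item The same lemmas give the zero sub-optimality theorem of \citet{nguyentang2023}, without their spanning condition (Theorem~\ref{thm:zero}).
\item We clarify the coverage hypothesis. The original assumption concerns only the trajectories of one optimal policy, and a remark then extends it to all states. Theorem~\ref{thm:main} uses the extended form, as the original proof does. Without the extension, \eqref{eq:original} is false. We give a counterexample and two valid replacements (Proposition~\ref{prop:coverage}).
\end{enumerate}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\toprule
 & \citet{nguyentang2023} & This paper\\
\midrule
Bound with a gap & $d^3H^5\kappa_*^3/(\Delta_{\min}K)$ & $d^3H^4\kappa_*/(\Delta_{\min}K)$\\
Bound without a gap & $d^{3/2}H^2\kappa_*/\sqrt K$ & $d^{3/2}H^2\sqrt{\kappa_*/K}$\\
Zero error also assumes & uniqueness, spanning features & uniqueness\\
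\bottomrule
\end{tabular}
\caption{Guarantees for BCP-VI on adaptive data, up to logarithmic factors.}
\label{tab:results}
\end{table}

\section{Related Work}

\paragraph{Offline RL with linear function approximation.}
The basic pessimism inequality, \eqref{eq:pessimism} below, is due to \citet{jin2021}. Our Lemma~\ref{lem:confidence} is the standard confidence bound. Its proof combines the covering argument of \citet{jin2020} with the method of mixtures \citep{delapena2004,abbasi2011}, and we include it only for completeness.

\paragraph{Instance-dependent bounds.}
The closest work to our Lemma~\ref{lem:gap} is \citet{wang2022}, on tabular MDPs with independent episodes. They reach an inequality of the same form by introducing two auxiliary MDPs and thresholding the Bellman deficits, in the spirit of \citet{simchowitz2019}. We obtain it directly by combining two older ideas. One is that a loss $x\ge\Delta$ satisfies $x\le x^2/\Delta$, as used for linear bandits \citep{dani2008,abbasi2011}. The other is to charge an episode at its first sub-optimal action, as \citet{dann2021} and \citet{zhang2026} do in online RL. \citet{hu2021} derive fast rates for greedy policies under margin conditions and uniform feature coverage. \citet{chen2022} and \citet{liu2026} use gaps to study other algorithms under general function approximation.

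\paragraph{Offline RL from adaptive data.}
We describe adaptive data by a sequence of behavior policies, as in \citet{nguyentangarora2023}. Potential bounds for conditional expectations are well known, and usually follow from the deterministic bound of \citet{abbasi2011} and a martingale inequality. Lemma~\ref{lem:potential} does both steps at once by applying the Chernoff argument to the determinant.

\section{Problem Setting}

\paragraph{Episodic MDPs.}
The MDP has state space $\mathcal S$, action space $\mathcal A$, horizon $H$, initial law $d_1$ and transition kernels $P_h$. Rewards lie in $[0,1]$ and have means $r_h(s,a)$. Put $T_hV=r_h+P_hV$. We write $V_h^\pi$ for the value function of $\pi$. The optimal values satisfy $Q_h^*=T_hV_{h+1}^*$ and $V_h^*=\max_aQ_h^*(\cdot,a)$, and all values vanish at step $H+1$. As in \citet{nguyentang2023}, under every policy the pair $(s_h,a_h)$ has a density $d_h^\pi(s,a)=d_h^\pi(s)\pi_h(a|s)\le1$ with respect to a fixed reference measure. Maxima over actions are taken to be attained by measurable selections.

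\paragraph{Linear MDPs.}
There are known features $\phi_h(s,a)\in\mathbb R^d$ with $\|\phi_h\|_2\le1$ such that $r_h=\phi_h^\top\theta_h$ and $P_h(\cdot|s,a)=\phi_h(s,a)^\top\nu_h(\cdot)$. The parameters satisfy $\|\theta_h\|_2\le\sqrt d$ and $\|\int V\,d\nu_h\|_2\le\sqrt d\,\|V\|_\infty$.

\paragraph{Offline regime.}
Episode $k\in[K]$, written $(s_h^k,a_h^k,r_h^k)_{h\in[H]}$, is generated by a policy $\mu^k$ that may depend on the earlier episodes. These policies share known supports $\mathcal A_h(s)=\{a:\mu_h^k(a|s)>0\}$. (The original paper writes $\mu$ for all of them.) Let $\Pi(\mu)$ be the set of policies that use only supported actions.

\paragraph{Performance metric.}
We bound $\subopt(\pi)=\E_{s\sim d_1}[V_1^*(s)-V_1^\pi(s)]$. The symbol $\E_\pi$ denotes expectation over a fresh trajectory of $\pi$, with the data held fixed.

\section{Bootstrapped and Constrained Pessimistic Value Iteration}

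\subsection{Algorithm}

We analyze BCP-VI with its original parameters. Fix an absolute constant $c_1\ge20$ and $\delta\in(0,1/2]$.\footnote{The restriction on $\delta$ only ensures $dHk/\delta\ge2$. For $\delta\in(1/2,1]$ this can fail only when $d=H=k=1$. That one policy adds at most $1/K$ to the error of the mixture, which the lower-order terms of \eqref{eq:original} allow.} Let
\[
\iota_k=\log(dHk/\delta),\qquad \beta_k=c_1dH\iota_k,\qquad \phi_h^t=\phi_h(s_h^t,a_h^t).
\]
For each $k\in[K+1]$, start from $\hat V_{H+1}^k=0$ and compute, for $h=H,\dots,1$,
\begin{align*}
\Sigma_h^k&=I+\sum_{t<k}\phi_h^t(\phi_h^t)^\top,
&\hat w_h^k&=(\Sigma_h^k)^{-1}\sum_{t<k}\phi_h^t\big(r_h^t+\hat V_{h+1}^k(s_{h+1}^t)\big),\\
b_h^k&=\beta_k\|\phi_h\|_{(\Sigma_h^k)^{-1}},
&\hat Q_h^k&=\clip_{[0,H-h+1]}\big(\phi_h^\top\hat w_h^k-b_h^k\big),\\
\hat\pi_h^k(s)&\in\argmax_{a\in\mathcal A_h(s)}\hat Q_h^k(s,a),
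&\hat V_h^k(s)&=\hat Q_h^k(s,\hat\pi_h^k(s)).
\end{align*}
Here $\clip$ is projection onto the indicated interval.

\paragraph{Policy execution.}
The last iterate is $\hat\pi^{last}=\hat\pi^{K+1}$. The mixture $\hat\pi^{mix}$ draws $k$ uniformly from $[K]$ and follows $\hat\pi^k$, as in the original proof. The notation table of the original paper instead averages at every step. We call that policy $\hat\pi^{step}$, so that $\hat\pi_h^{step}(\cdot|s)=\frac1K\sum_{k\le K}\hat\pi_h^k(\cdot|s)$, and we treat it too.

\subsection{Data coverage}

\begin{assumption}[Optimal-policy coverage; Assumption~1 with Remark~2 of \citealp{nguyentang2023}]\label{as:opc}
Some deterministic $\pi^*\in\Pi(\mu)$ satisfies $V_h^{\pi^*}=V_h^*$ for all $h$.
\end{assumption}

\begin{assumption}\label{as:density}
For all $h$ and $k$, we have $d_h^{\mu^k}\ge1/\kappa_h$ wherever $d_h^{\mu^k}>0$. We put $\kappa_*=\max_h\kappa_h$.
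\end{assumption}

For $\pi\in\Pi(\mu)$, the trajectory law of $\pi$ is absolutely continuous with respect to that of $\mu^k$. Since $d_h^\pi\le1$, Assumption~\ref{as:density} gives
\begin{equation}\label{eq:coverage}
d_h^\pi\le\kappa_h\,d_h^{\mu^k}\quad\text{almost everywhere, for every }\pi\in\Pi(\mu).
\end{equation}
This is an inequality between densities, so it applies to policies and integrands that depend on the data.

\subsection{Instance-dependent bounds}

\subsubsection*{Gap-dependent bounds}

Let $\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a)$, and let $\Delta_{\min}$ be the infimum of its positive values.

\begin{assumption}\label{as:gap}
$\Delta_{\min}>0$.
\end{assumption}

\begin{theorem}[Main bound]\label{thm:main}
Let $\varepsilon^2=16c_1^2\,\kappa_*d^3H^4\iota_{K+1}^3/K$. Under Assumptions~\ref{as:opc}--\ref{as:gap}, with probability at least $1-\delta$,
\[
\subopt(\hat\pi^{mix})\vee\subopt(\hat\pi^{last})\le\min\Big\{\varepsilon,\frac{\varepsilon^2}{\Delta_{\min}}\Big\},
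\qquad
\subopt(\hat\pi^{step})\le\frac{H\varepsilon^2}{\Delta_{\min}}.
\]
The bound $\varepsilon$ does not need Assumption~\ref{as:gap}.
\end{theorem}

\paragraph{Comparing with \citet{nguyentang2023}.}
We have $\kappa_*\ge1$, $\Delta_{\min}\le H$ and $\iota_{K+1}\le2\iota_K$. Hence Theorem~\ref{thm:main} implies \eqref{eq:original} for either meaning of the mixture. The powers of $\kappa_*$ now agree with the powers of $\kappa_{\min}=\min_h\kappa_h$ in their lower bounds, $\Omega(H\sqrt{\kappa_{\min}/K})$ and $\Omega(H^2\kappa_{\min}/(\Delta_{\min}K))$. They had left this mismatch open.

\begin{remark}
For $\hat\pi^{mix}$ and $\hat\pi^{last}$, the proof uses \eqref{eq:coverage} only for optimal policies in $\Pi(\mu)$. A bound on the density ratios of those policies can therefore replace Assumption~\ref{as:density}.
\end{remark}

\subsubsection*{Coverage along trajectories only}

Read without its accompanying remark, the original coverage assumption is the following weaker condition.
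\begin{itemize}
\item[(TC)] For some deterministic optimal policy $\pi^*$ and all $h,k$, $d_h^{\pi^*}(s,a)>0$ implies $d_h^{\mu^k}(s,a)>0$.
\end{itemize}
We also consider unique optimality along this policy.
\begin{itemize}
\item[(UO)] If $d_h^{\pi^*}(s)>0$, then $\pi_h^*(s)$ is the only action with $\Delta_h(s,a)=0$.
\end{itemize}
The \emph{restricted MDP} is the one in which only the actions in $\mathcal A_h(s)$ are available.

\begin{proposition}\label{prop:coverage}
Replace Assumption~\ref{as:opc} by \textup{(TC)}.
\begin{enumerate}
\item[(a)] Theorem~\ref{thm:main} holds if gaps are computed in the restricted MDP.
\item[(b)] Under \textup{(UO)}, its bounds for $\hat\pi^{mix}$ and $\hat\pi^{last}$ hold with the original $\Delta_{\min}$.
\item[(c)] In general, \eqref{eq:original} fails. Fix $c_1$ and $\delta$. There are instances indexed by $K$, with $H=2$, $d=9$, $\kappa_*=4$ and $\Delta_{\min}=1$, on which $\subopt(\hat\pi^{mix})\ge1/(2\sqrt K)$ with probability tending to one.
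\end{enumerate}
\end{proposition}

\subsubsection*{Zero sub-optimality}

Write $\Sigma_h^*=\E_{\pi^*}[\phi_h(s_h,a_h)\phi_h(s_h,a_h)^\top]$, and let $\lambda_h^+$ be its least positive eigenvalue.

\begin{theorem}\label{thm:zero}
Assume \textup{(TC)}, \textup{(UO)} and Assumptions~\ref{as:density}--\ref{as:gap}. With probability at least $1-\delta$, we have $\subopt(\hat\pi^k)=0$ for every $k\le K+1$ such that
\[
k-1>\frac{40c_1^2\,d^2H^4\iota_k^3}{\Delta_{\min}^2}\,\max_h\frac{\kappa_h}{(\lambda_h^+)^2}.
\]
\end{theorem}

Theorem~4 of \citet{nguyentang2023} also assumes a spanning condition related to that of \citet{papini2021}. Up to logarithms, its threshold is at least the one above with $\kappa_1\cdots\kappa_h/(\lambda_h^+)^3$ in place of $\kappa_h/(\lambda_h^+)^2$. \citet{wang2022} prove exact identification in the tabular case.

\section{Proof Overview}

Complete proofs are in the appendix.

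\paragraph{For Theorem~\ref{thm:main}.}
Pessimism bounds the squared value loss at a state by the future squared bonuses. If the learned action there is sub-optimal, the loss is at least $\Delta_{\min}$, so it is at most its own square divided by $\Delta_{\min}$. If the action is optimal, the loss is the expected loss at the next state, and induction applies (Lemma~\ref{lem:gap}). One use of \eqref{eq:coverage} moves the squared bonuses to the behavior policy. There their conditional means have a logarithmic sum (Lemma~\ref{lem:potential}).

\paragraph{For Proposition~\ref{prop:coverage}.}
BCP-VI sees only the restricted MDP. Two actions that tie in the true MDP can differ by $1/\sqrt K$ in the restricted one, and pessimism then prefers the one that was logged more often.

\paragraph{For Theorem~\ref{thm:zero}.}
The features along $\pi^*$ lie in the range of $\Sigma_h^*$, so a bound on the mean squared bonus gives a pointwise bound. Once every such bonus is below $\Delta_{\min}/(2H)$, the learned policy cannot leave $\pi^*$.

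\section{Discussion}

The fast rate for BCP-VI follows from a deterministic inequality and a bound on squared bonuses. The ensemble is not needed, since a single run on the whole dataset has the same guarantee as the mixture. We have not revisited the data-dependent bound, the lower bounds or the linear mixture model of \citet{nguyentang2023}. Our upper bounds still exceed their lower bounds by powers of $d$ and $H$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: From sub-optimality to squared bonuses.}
Fix $k$ and omit it from the notation. Let $\tilde\pi$ follow the learned policy whenever the learned action is optimal:
\[
\tilde\pi_h(s)=\begin{cases}\hat\pi_h(s)&\text{if }\Delta_h(s,\hat\pi_h(s))=0,\\ \pi_h^*(s)&\text{otherwise.}\end{cases}
\]
By Assumption~\ref{as:opc}, $\tilde\pi\in\Pi(\mu)$. All its actions are optimal, so $V^{\tilde\pi}=V^*$. Define
\[
e_h=V_h^*-V_h^{\hat\pi},\qquad
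W_h(s)=\E_{\tilde\pi}\Big[\sum_{i=h}^Hb_i(s_i,a_i)^2\,\Big|\,s_h=s\Big].
\]

\begin{lemma}\label{lem:gap}
If $0\le T_h\hat V_{h+1}-\hat Q_h\le2b_h$ for all $h$, then $e_h^2\le4HW_h$ and $\Delta_{\min}e_h\le4HW_h$ for all $h$.
\end{lemma}

\begin{proof}
The hypothesis and the greedy choice of $\hat\pi$ give
\[
(T_h\hat V_{h+1}-2b_h)(s,\tilde\pi_h(s))\le\hat V_h(s)\le(T_h\hat V_{h+1})(s,\hat\pi_h(s)).
\]
Unrolling each inequality along its policy, we get
\begin{equation}\label{eq:pessimism}
V_h^*(s)-2\,\E_{\tilde\pi}\Big[\sum_{i=h}^Hb_i(s_i,a_i)\,\Big|\,s_h=s\Big]\le\hat V_h(s)\le V_h^{\hat\pi}(s).
\end{equation}
Since $e_h\ge0$, the first claim follows by Cauchy--Schwarz.

We prove the second by backward induction from $e_{H+1}=W_{H+1}=0$. With $a=\hat\pi_h(s)$, the Bellman equations give
\begin{equation}\label{eq:recursion}
e_h(s)=\Delta_h(s,a)+(P_he_{h+1})(s,a).
\end{equation}
If $\Delta_h(s,a)>0$, then $e_h(s)\ge\Delta_{\min}$, so $\Delta_{\min}e_h(s)\le e_h(s)^2\le4HW_h(s)$. Otherwise $a=\tilde\pi_h(s)$, and the induction hypothesis gives $\Delta_{\min}e_h(s)\le4H(P_hW_{h+1})(s,a)\le4HW_h(s)$.
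\end{proof}

\paragraph{Step 2: Summing the squared bonuses.}

\begin{lemma}\label{lem:potential}
Let $x_1,\dots,x_n$ be adapted to a filtration $(\mathcal F_t)$, have norm at most $1$, and lie in a fixed subspace of dimension $q$. Put $\Lambda_t=I+\sum_{i<t}x_ix_i^\top$ and $m_t=\E[\|x_t\|_{\Lambda_t^{-1}}^2\mid\mathcal F_{t-1}]$. Then, with probability at least $1-p$,
\[
\sum_{t=1}^nm_t\le2q\log(n+1)+2\log(1/p).
\]
\end{lemma}

\begin{proof}
Let $X_t=\|x_t\|_{\Lambda_t^{-1}}^2\in[0,1]$. Since $1/(1+X_t)\le1-X_t/2$,
\[
\E\Big[\frac{e^{m_t/2}}{1+X_t}\,\Big|\,\mathcal F_{t-1}\Big]\le e^{m_t/2}(1-m_t/2)\le1.
\]
So the product of these ratios over $t\le n$ has mean at most $1$. By the matrix determinant lemma, its denominator is $\prod_t(1+X_t)=\det\Lambda_{n+1}\le(n+1)^q$. Hence $\E\exp(\frac12\sum_tm_t)\le(n+1)^q$, and Markov's inequality gives the claim.
\end{proof}

\paragraph{Step 3: The standard confidence bound.}

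\begin{lemma}\label{lem:confidence}
With probability at least $1-\delta/2$, we have $0\le T_h\hat V_{h+1}^k-\hat Q_h^k\le2b_h^k$ for all $h\in[H]$ and $k\in[K+1]$.
\end{lemma}

\begin{proof}
Fix $h$ and $k$. Write $\Sigma=\Sigma_h^k$, $\hat V=\hat V_{h+1}^k$ and $N=dHk/\delta\ge2$. For $V:\mathcal S\to[0,H]$, let
\[
Z(V)=\sum_{t<k}\phi_h^t\big[r_h^t+V(s_{h+1}^t)-(T_hV)(s_h^t,a_h^t)\big].
\]

\emph{A fixed $V$.} Given the history up to $(s_h^t,a_h^t)$, the bracket has mean zero and lies in an interval of length at most $2H$. By Hoeffding's lemma, for each $z\in\mathbb R^d$,
\[
\E\exp\big(z^\top Z(V)/H-\tfrac12z^\top(\Sigma-I)z\big)\le1.
\]
Averaging over $z\sim\mathcal N(0,I)$ turns the exponential into $(\det\Sigma)^{-1/2}\exp(\|Z(V)\|_{\Sigma^{-1}}^2/(2H^2))$. Since $\det\Sigma\le k^d$,
\begin{equation}\label{eq:mixture}
\E\exp\big(\|Z(V)\|_{\Sigma^{-1}}^2/(2H^2)\big)\le k^{d/2}.
\end{equation}

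\emph{Rounding $\hat V$.} For $h<H$,
\[
\hat V(s)=\max_{a\in\mathcal A_{h+1}(s)}\clip_{[0,H-h]}\big(u^\top\phi_{h+1}(s,a)-\|M\phi_{h+1}(s,a)\|_2\big),
\]
where $u=\hat w_{h+1}^k$ and $M=\beta_k(\Sigma_{h+1}^k)^{-1/2}$. The $d+d^2$ entries of $(u,M)$ have absolute value at most $\max\{kH,\beta_k\}\le c_1N^2$. Round them toward zero to multiples of $1/N$. This gives a function $V'$ with $\|V'-\hat V\|_\infty\le2d/N\le2/k$, so $\|Z(V')-Z(\hat V)\|_2\le4$. The function $V'$ belongs to a deterministic family of size at most $(c_1N^5)^{2d^2}$. For $h=H$, take $V'=\hat V=0$.

Apply Markov's inequality to \eqref{eq:mixture} and take a union bound over the family. Except with probability $N^{-4}\le\delta/(4Hk^2)$,
\[
\|Z(V')\|_{\Sigma^{-1}}^2\le2H^2\log\big((c_1N^5)^{2d^2}k^{d/2}N^4\big)\le4d^2H^2\log(c_1N^8).
\]

\emph{The regression error.} By linearity of the MDP, $T_h\hat V=\phi_h^\top w$ with $\|w\|_2\le2H\sqrt d$. The definition of $\hat w_h^k$ gives $\Sigma(\hat w_h^k-w)=Z(\hat V)-w$. Using $\Sigma\succeq I$, then $c_1\ge20$ and $N\ge2$,
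\[
\|\hat w_h^k-w\|_\Sigma\le2dH\sqrt{\log(c_1N^8)}+4+2H\sqrt d\le c_1dH\log N=\beta_k.
\]
By Cauchy--Schwarz, $\phi_h^\top\hat w_h^k-b_h^k$ lies between $T_h\hat V-2b_h^k$ and $T_h\hat V$. Clipping preserves this, because $T_h\hat V\in[0,H-h+1]$. Finally, $\sum_{h,k}\delta/(4Hk^2)\le\delta/2$.
\end{proof}

\paragraph{Step 4: Conclusion.}
Write $\iota=\iota_{K+1}$, $\beta=\beta_{K+1}$ and $m_h^k=\E_{\mu^k}\|\phi_h(s_h,a_h)\|_{(\Sigma_h^k)^{-1}}^2$. For each $h$, apply Lemma~\ref{lem:potential} to $x_t=\phi_h^t$, with the filtration generated by the episodes and $p=\delta/(2H)$. With probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:confidence} holds and
\[
\sum_{h=1}^H\sum_{k=1}^Km_h^k\le4dH\iota.
\]
Let $j(k)=k$ for the mixtures, and $j(k)=K+1$ for the last iterate. In both cases $\Sigma_i^{j(k)}\succeq\Sigma_i^k$, so $b_i^{j(k)}\le\beta\|\phi_i\|_{(\Sigma_i^k)^{-1}}$.

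Take any $\pi\in\Pi(\mu)$ and any $h$. The policy that follows $\pi$ before step $h$ and $\tilde\pi^{j(k)}$ from then on lies in $\Pi(\mu)$. Thus \eqref{eq:coverage} gives
\begin{equation}\label{eq:final}
\frac{4H}K\sum_{k=1}^K\E_\pi W_h^{j(k)}(s_h)
\le\frac{4H\kappa_*\beta^2}K\sum_{i=h}^H\sum_{k=1}^Km_i^k
\le\frac{16\kappa_*dH^2\beta^2\iota}K=\varepsilon^2.
\end{equation}
The sub-optimality of $\hat\pi^{mix}$ or $\hat\pi^{last}$ equals $\frac1K\sum_k\E_{s\sim d_1}e_1^{j(k)}(s)$. Take $h=1$ in \eqref{eq:final}. The second claim of Lemma~\ref{lem:gap} gives the bound $\varepsilon^2/\Delta_{\min}$. The first claim, with Jensen's inequality, gives the bound $\varepsilon$.

For $\pi=\hat\pi^{step}$, telescoping gives $\subopt(\pi)=\sum_h\E_\pi\Delta_h(s_h,a_h)$. By \eqref{eq:recursion}, $\Delta_h(s,\hat\pi_h^k(s))\le e_h^k(s)$. Averaging over $k$ and using Lemma~\ref{lem:gap} and \eqref{eq:final} bounds each of the $H$ terms by $\varepsilon^2/\Delta_{\min}$. \qed

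\section{Proof of Proposition~\ref{prop:coverage}}

\paragraph{(a)}
Neither the algorithm nor the proof above needs unsupported actions, so both apply to the restricted MDP. That MDP satisfies Assumption~\ref{as:opc} automatically. By (TC), $\pi^*$ almost surely uses only supported actions. The two MDPs therefore have the same optimal expected return, and $\subopt$ is unchanged.

\paragraph{(b)}
Let $V^\circ\le V^*$ and $Q^\circ\le Q^*$ be the optimal values of the restricted MDP. By (TC), almost surely along $\pi^*$,
\[
V_h^\circ(s_h)=Q_h^\circ(s_h,\pi_h^*(s_h))=V_h^*(s_h).
\]
By (UO), every other supported action at such a state has restricted gap $V_h^\circ-Q_h^\circ\ge V_h^*-Q_h^*\ge\Delta_{\min}$. Hence the policy $\tilde\pi$, formed in the restricted MDP, has the same trajectory law as $\pi^*$. The induction in Lemma~\ref{lem:gap} moves to the next state only through an action of $\tilde\pi$. It therefore holds almost surely along $\pi^*$ with the original $\Delta_{\min}$. Step~4 with $h=1$ needs nothing more.

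\paragraph{(c)}
Take states $x,y,z$, actions $1,2,3$, one-hot features, $H=2$ and initial state $x$. All rewards are deterministic.
\begin{itemize}
\item At $x$ the reward is $0$. Action $1$ leads to $y$ and action $3$ leads to $z$. Action $2$ leads to $z$ with probability $K^{-1/2}$, and to $y$ otherwise.
\item The states $y$ and $z$ are absorbing. Every action there pays $1$, except that action $1$ at $z$ pays $0$.
\item Episodes are independent. The behavior policy plays the three actions at $x$ with probabilities $(\frac14,\frac12,\frac14)$, and plays action $1$ elsewhere.
\end{itemize}
All three actions at $x$ are optimal, $\Delta_{\min}=1$ and $\kappa_*=4$. An optimal policy that plays action $1$ at $x$ and $y$ satisfies (TC). However, a policy in $\Pi(\mu)$ that plays action $2$ or $3$ at $x$ loses at least $K^{-1/2}$.

In the first $k-1$ episodes, let $n_a$ count the plays of $a$ at $x$, and let $\ell$ count the transitions from $(x,2)$ to $z$. By the strong law of large numbers and Chebyshev's inequality, the following hold uniformly over $k\in[K/2,K]$ with probability tending to one:
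\[
n_1=(1+o(1))k/4,\qquad n_2=(1+o(1))k/2,\qquad \ell\le\sqrt K.
\]
In this range $\beta_k=\Theta(\log K)$. Thus $v:=\hat V_2^k(y)=1-o(1)$, while $\hat V_2^k(z)=0$. The unclipped estimates for actions $1$ and $2$ at $x$ are
\[
\frac{vn_1}{n_1+1}-\frac{\beta_k}{\sqrt{n_1+1}}
\qquad\text{and}\qquad
\frac{v(n_2-\ell)}{n_2+1}-\frac{\beta_k}{\sqrt{n_2+1}}.
\]
Both tend to $1$, so clipping to $[0,2]$ has no effect. The second exceeds the first by
\[
(2-\sqrt2+o(1))\,\beta_k/\sqrt k-O(K^{-1/2}),
\]
which is positive for large $K$. So at least half of $\hat\pi^1,\dots,\hat\pi^K$ avoid action $1$ at $x$, and $\subopt(\hat\pi^{mix})\ge1/(2\sqrt K)$. \qed

\section{Proof of Theorem~\ref{thm:zero}}

Let $U_h$ be the range of $\Sigma_h^*$. Under $\pi^*$, it contains $\phi_h(s_h,a_h)$ almost surely. Since $\tr\Sigma_h^*\le1$, we have $\dim U_h\le1/\lambda_h^+$ and $\lambda_h^+\le1$.

For each $h$ and $k\ge2$, apply Lemma~\ref{lem:potential} to $x_t=\phi_h^t\mathbf 1\{\phi_h^t\in U_h\}$, with $n=k-1$ and $p=e^{-4\iota_k}\le\delta/(4Hk^2)$. With probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:confidence} holds and $\sum_{t<k}m_t\le10\iota_k/\lambda_h^+$ for all such $h$ and $k$.

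By (TC), inequality \eqref{eq:coverage} holds for $\pi^*$. Also $\Lambda_t\preceq\Sigma_h^k$ for $t<k$. Together these give $\tr\big((\Sigma_h^k)^{-1}\Sigma_h^*\big)\le\kappa_hm_t$ for each $t<k$. Every $v\in U_h$ with $\|v\|_2\le1$ satisfies $vv^\top\preceq\Sigma_h^*/\lambda_h^+$. Hence, for $k$ as in the theorem, almost surely along $\pi^*$,
\[
b_h^k(s_h,a_h)^2\le\frac{\beta_k^2}{\lambda_h^+}\tr\big((\Sigma_h^k)^{-1}\Sigma_h^*\big)
\le\frac{10\beta_k^2\kappa_h\iota_k}{(\lambda_h^+)^2(k-1)}<\frac{\Delta_{\min}^2}{4H^2}.
\]
Now work in the restricted MDP. As shown in the proof of Proposition~\ref{prop:coverage}(b), $\tilde\pi^k$ has the trajectory law of $\pi^*$, and any deviation from $\pi^*$ along that trajectory has gap at least $\Delta_{\min}$. The first claim of Lemma~\ref{lem:gap} gives $e_h^k(s_h)<\Delta_{\min}$ almost surely along $\pi^*$. By \eqref{eq:recursion}, $\hat\pi_h^k(s_h)=\pi_h^*(s_h)$ at these states. The two policies therefore have the same trajectory law, and $\subopt(\hat\pi^k)=0$. \qed

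\end{document}
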